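# Estimating the Proportion of Nonzero Coefficients under Certain Fixed Designs: Log-star Bounds on the Minimal Signal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Z\sim N(X\beta,\Sigma)$, where the $m\times p$ design $X$ and the covariance matrix $\Sigma$ are known and at most a fixed fraction of the entries of $\beta$ are nonzero. We ask how small these entries can be if their proportion is to be estimated uniformly consistently. For independent normal means the critical order is $(\ln p)^{-1/2}$. We show that for many designs with $p>m$ it is governed by the iterated logarithm $\log^*p$. Under a restricted eigenvalue condition, signal strength $\exp(-c\log^*p)$ suffices. Under a boundedness and incoherence condition, which requires $X$ to have a kernel, no estimator has asymptotically smaller maximal risk than a constant at signal strength $\exp(-50\log^*p\,\ln\log^*p)$. Both conditions hold for a typical realization of a Gaussian design with $m/p\to\alpha\in(0,1)$, provided the fraction is small and $\Sigma$ is a correlation matrix with eigenvalues bounded away from zero.

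## 1 Introduction

Adaptive false discovery rate procedures (Benjamini et al., 2006) need to know how many hypotheses are false, even when the data cannot tell which ones. For $p$ independent normal statistics with unit variance, the Fourier transform method (FTM) of Jin (2008) estimates this proportion consistently once the nonzero means are of larger order than $(\ln p)^{-1/2}$. That order cannot be improved (Carpentier and Verzelen, 2019).

Chen and Doerge (2012) combined the FTM with penalized least squares in the model
$$Z\sim N_m(X\beta,\Sigma),\qquad \beta\in\mathbb R^p, \tag{1}$$
where $X$ and $\Sigma>0$ are known and deterministic. Their theory allows a general $X$, and their simulation section introduces $p=1.5m$ and the proportion $\pi_\beta=p^{-1}|\{j:\beta_j\neq0\}|$. Their experiments, however, take $X=I$.

We study the estimation of $\pi_\beta$ for general $X$. Let $\Theta(\bar\pi,\delta)$ be the set of $\beta$ with $\pi_\beta\le\bar\pi$ whose nonzero entries all satisfy $|\beta_j|\ge\delta$, and put
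$$R(\bar\pi,\delta)=\inf_{\hat\pi}\sup_{\beta\in\Theta(\bar\pi,\delta)}E|\hat\pi-\pi_\beta| .$$
One may think of the columns of $X$ as having unit length, so that $\delta$ is measured in standard errors. The constant estimator $\bar\pi/2$ gives $R\le\bar\pi/2$. Earlier work falls into three classes:

1. Variable selection (Zhao and Yu, 2006; Lv and Fan, 2009; Theorem 1 of Chen and Doerge, 2012). It allows a fixed $X$, but needs conditions of irrepresentable type and signals that dominate the noise.

2. Methods for $X=I$ under dependence (Chen, 2014; Jeng, 2021; Bai and Jeng, 2025). They rely on each coefficient having its own unbiased statistic, which is impossible when $p>m$.

3. Methods that use additional randomness. Carpentier and Verzelen (2021) apply the FTM to $X'Z$ for a random Gaussian design, and Miolane and Montanari (2021) describe the debiased Lasso for such designs. In both, $\beta$ is fixed before $X$ is drawn. Fan et al. (2026) allow general designs but take the coefficients to be independent and identically distributed.

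None of these covers a given $X$ with $p>m$ together with an arbitrary $\beta$ whose entries lie below the noise level. Let $\ell_*=\log^*p$ be the number of times $\ln$ must be applied to $p$ to reach a value at most 1. For fixed $\bar\pi$ we prove that
$$R(\bar\pi,\delta)\to0\ \text{ if }\ \delta\ge e^{-c\ell_*},\qquad\qquad R(\bar\pi,\delta)\to\bar\pi/2\ \text{ if }\ \delta\le \ell_*^{-50\ell_*}. \tag{2}$$
The first limit holds under a restricted eigenvalue condition (Condition 1), and the second under a boundedness and incoherence condition (Condition 2). Under both, signals of any fixed strength can be counted, however weak they are. Signals of strength $1/\ln\ln\cdots\ln p$ cannot, for any fixed number of logarithms.

The estimator is built in three steps. First, we write down a thresholding algorithm that would recover $\beta$ from noiseless data. Next, we show how to deconvolve one step of any such algorithm, at a cost that does not depend on the dimension. Finally, we deconvolve a number of steps proportional to $\ell_*$. For the lower bound we hide a weak signal under successive layers of sparse perturbations, each of which makes it exponentially harder to see.

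## 2 Revisiting Penalized Least Squares

Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm. An unadorned $\pi$ is the circle constant. The letters $c,C$ denote positive constants, which are universal unless stated otherwise. Put $\Omega=X'\Sigma^{-1}X$.

**Condition 1:** There are $\kappa>0$ and $\gamma\in(0,1]$ such that $h'\Omega h\ge\kappa^2\|h\|^2$ whenever
$$\|h_{S^c}\|_1\le\|h_S\|_1+\gamma\sqrt p\,\|h\|\quad\text{for some $S$ with }|S|\le\bar\pi p .$$

With $\gamma=0$ this is a form of the restricted eigenvalue condition of Bickel et al. (2009). If $\|\Omega\|$ is bounded and $\bar\pi$ is fixed, the two versions are equivalent up to constants, because each $h$ in the larger cone is within $O(\gamma/\sqrt{\bar\pi})\|h\|$ of the smaller one.

Replacing $(X,\beta)$ by $(X/\kappa,\kappa\beta)$, we take $\kappa=1$ in the construction. Let $A$ be $\Omega^{1/2}$ with every eigenvalue above 1 lowered to 1. In an eigenbasis of $\Omega$, the coordinates of $X'\Sigma^{-1}Z\sim N(\Omega\beta,\Omega)$ are independent. Rescaling them and adding noise produces $y\sim N_p(A\beta,I)$. Adding and subtracting one further standard normal vector produces independent $y^+,y^-\sim N_p(A\beta,2I)$.

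Let $b_0$ be the minimizer of smallest norm of $p^{-1/2}\|b\|_1+3\|Ab-y^+\|$. Let $\eta_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ and $n=\lceil36/\gamma^2\rceil$. For $\theta\in\mathbb R^p$, start from $b_0(\theta)=b_0$ and define
$$b_{t+1}(\theta)=\eta_{\lambda_t}\big((I-A^2)b_t(\theta)+A\theta\big),\qquad\lambda_t=\frac{4}{\gamma\sqrt n}\,2^{-\lfloor t/n\rfloor}. \tag{3}$$

**Lemma 1** *Assume Condition 1 with $\kappa=1$, and let $\pi_\beta\le\bar\pi$. With probability at least $1-2/p$, for every integer $J\ge0$,*
$$\|b_{nJ}(A\beta)-\beta\|\le12\gamma^{-1}2^{-J}\sqrt p .$$

This is a version of the known linear convergence of restarted first-order methods in sparse recovery (Roulet et al., 2020). It does not yet give an estimator, since $A\beta$ is not observed.

## 3 Deconvolution of Lipschitz Maps

For $\Psi:\mathbb R^p\to\mathbb R^p$ write $P_u\Psi(\theta)=E\Psi(\theta+\sqrt u\,z)$, where $z\sim N_p(0,I)$. Thus $\Psi$ is an unbiased estimator of $P_u\Psi(\theta)$ at noise variance $u$.

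**Theorem 1** *Let $u,L\ge1$ and $0<\epsilon\le1$. Let $\Psi:\mathbb R^p\to\mathbb R^p$ be $L$-Lipschitz and $\eta:\mathbb R\to\mathbb R$ be 1-Lipschitz. There is a map $\Psi^*:\mathbb R^p\to\mathbb R^p$, with Lipschitz constant at most $\exp\exp(CL\sqrt u/\epsilon)$, such that*
$$\sup_{\theta}\big\|P_{u/4}\Psi^*(\theta)-\eta\big(P_u\Psi(\theta)\big)\big\|_\infty\le\epsilon .$$

When $\Psi$ is the identity, this is the task that the FTM performs. For general $\Psi$, the error of a coordinate of $\Psi$ is not normal and its law depends on $\theta$, so there is no known characteristic function to divide by. We use instead a Taylor expansion around a pilot, as in Nemirovski (2000), and an extrapolation in the spirit of Cook and Stefanski (1994). Complex hypercontractivity makes the extrapolation valid uniformly in $p$.

## 4 Consistency of the Deconvolved Estimator

Let $f:\mathbb R\to\mathbb R$ be 1-Lipschitz. For large $p$ set
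$$J=\lfloor(\ell_*/5-1)/n\rfloor,\qquad T=nJ+1,\qquad u_t=2\cdot4^{T-t},\qquad\epsilon=4^{-T}.$$
Let $\Psi_0$ be the constant map $b_0$. For $t<T-1$, obtain $\Psi_{t+1}$ by applying Theorem 1, with $u=u_t$ and $\eta=\eta_{\lambda_t}$, to the map $x\mapsto(I-A^2)\Psi_t(x)+Ax$. Obtain $\Psi_T$ by applying it to $\Psi_{T-1}$, with $u=u_{T-1}$ and $\eta=f$.

The estimator of the vector $f(\beta)$ is $\hat f=\Psi_T(y^-)$. To estimate $\pi_\beta$, take $f(x)=\min(|x|,\delta)$ and let $\hat\pi$ be $(p\delta)^{-1}\sum_j\hat f_j$ truncated to $[0,1]$.

**Theorem 2** *Assume Condition 1. There are $c,C>0$ depending only on $\gamma$ with the following property. For every 1-Lipschitz $f$ there is a randomized estimator $\hat f$ such that, for every unit vector $v$ and every $\beta$ with $\pi_\beta\le\bar\pi$,*
$$P\Big(\big|v'(\hat f-f(\beta))\big|>C\kappa^{-1}\sqrt p\,e^{-c\ell_*}\Big)\le C/p. \tag{4}$$
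*Consequently, for every $\delta>0$,*
$$R(\bar\pi,\delta)\le C(\kappa\delta)^{-1}e^{-c\ell_*}+C/p. \tag{5}$$

For fixed $\kappa$ and $\gamma$, this gives the first half of (2) after halving $c$. No upper bound on $\beta$ is needed. The conclusion is not a consequence of smoothness alone. When the noise in each coordinate is of constant order, there are functionals of any finite smoothness that have no consistent estimator (Koltchinskii and Zhilova, 2021).

## 5 Bound on the Distance Between Two Mixtures

We now show that the appearance of $\log^*p$ is not a defect of the estimator.

**Condition 2:** There are $\Lambda,M\ge1$, $\zeta\in(0,1]$ and a $p\times p$ matrix $B$ such that
$$\|\Omega\|\le\Lambda^2,\qquad XB=X,\qquad\|B\|\le M,\qquad\max_{i,j}|B_{ij}|\le p^{-\zeta}.$$

The last three requirements say that each column of $X$ is a stable combination of the columns with uniformly small weights.

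**Theorem 3** *Assume Condition 2 with $\Lambda=1$, and let $p$ be sufficiently large in terms of $M$ and $\zeta$. Put $T=2\ell_*$ and $\Delta=T^{-24(T+1)}$. To every $g\in\mathbb R^p$ one can assign a random vector $N(g)$ with values in $\Delta\mathbb Z^p$ such that:*

1. *$EN(g)=\Delta g$ and $\operatorname{cov}N(g)\preceq T^{-1}I$;*
2. *$P(N_j(g)\neq0)\le C(T^{-2}+g_j^2)$ for every $j$;*
3. *the marginal laws of $Z$ under the priors $\beta=N(g)-\Delta g$ and $\beta=N(0)$ are at total variation distance at most $\|g\|/p$.*

The vector $N(g)$ is built in layers. We round $g$ randomly to the integer lattice, in such a way that the characteristic function of the rounding error does not depend on $g$ near the origin. This is the principle of Widrow's quantization theorem (Widrow and Kollár, 2008). A single such layer gives a lower bound of the familiar kind, based on matching moments or Fourier transforms (Lepski et al., 1999; Kotekal and Gao, 2024).

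The new step is to hide the rounding error $x$ in its turn. Since $Xx=XBx$, the design cannot distinguish $x$ from the diffuse vector $Bx$. We cancel $Bx$ by rounding on a coarser lattice, and repeat. Matrices like $B$ also occur, for a different purpose, in orthogonal approximate message passing (Ma and Ping, 2017).

## 6 Minimal Signal Strength

**Theorem 4** *Assume Condition 2, let $\bar\pi\in(0,1]$, and let $p$ be sufficiently large in terms of $\Lambda,M,\zeta,\bar\pi$.*

1. *If $\delta\le\ell_*^{-50\ell_*}$, then $R(\bar\pi,\delta)\ge\bar\pi/2-C/\ell_*$. This remains true under the further restriction $\|\beta\|^2\le p$.*
2. *For every $j$ and every estimator $\hat\beta_j$, there is a $\beta$ with $\pi_\beta\le\bar\pi$ for which $P\big(|\hat\beta_j-\beta_j|>\sqrt p\,\ell_*^{-50\ell_*}\big)>1/3$.*

Part 1 completes (2). Part 2 is a by-product. Together with (4), it shows that under both conditions the minimax error for a single coefficient is $\sqrt p\exp(-\ell_*^{1+o(1)})$.

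**Corollary 1** *Let $m/p\to\alpha\in(0,1)$, let $\Sigma$ be correlation matrices with eigenvalues bounded away from zero, and let $X$ have independent $N(0,1/m)$ entries. There is $\pi_*(\alpha)>0$ such that the following hold for each fixed $\bar\pi\in(0,\pi_*]$.*

1. *With probability tending to one, $X$ satisfies Conditions 1 and 2 with constants independent of $p$. Hence both limits in (2) hold for the minimax risk conditional on $X$.*
2. *If the risk is instead averaged over $X$ for each fixed $\beta$, then $\pi_\beta$ can be estimated uniformly consistently on $\Theta(\bar\pi,\delta)\cap\{\|\beta\|^2\le p\}$ whenever $\delta\sqrt{\ln p}\to\infty$.*

Part 2 follows the approach of Carpentier and Verzelen (2021) and is included for comparison. Conditioning on the ancillary matrix $X$ moves the required signal strength from Jin's order to $\exp(-\ell_*^{1+o(1)})$. Brown (1990) found that the same conditioning can change admissibility.

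## 7 Conclusion and Discussion

Under a restricted eigenvalue condition, the proportion of nonzero coefficients in (1) can be estimated consistently with signals far below the noise level. Neither variable selection nor estimation of principal factors is needed. Under Condition 2, however, no method reaches the signal strength $\ln\ln m/\sqrt{2\ln m}$ that Chen and Doerge (2012) use for $X=I$, when $m$ and $p$ are of the same order. Under both conditions, the dimension needed to count signals of strength $\delta$ is a tower of exponentials of height $(\ln(1/\delta))^{1+o(1)}$.

The results have several limitations. The two exponents in (2) differ by a factor of order $\ln\ell_*$, which we have not removed, and we have not determined the optimal rate of convergence for fixed $\delta$. The least favorable coefficients depend on $X$ and have heavy tails, so the lower bound does not cover uniformly bounded coefficients. The matrix $\Sigma$ is assumed known. Finally, the asymptotics are in $\log^*p$. Theorem 2 therefore shows what is possible in principle, and its estimator is not proposed for practical use. The practical message is that a fast uniform rate requires further assumptions on the design or on the coefficients.

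## A Technical Proofs

### A.1 Proof of Linear Convergence (Lemma 1)

Let $S$ be the support of $\beta$ and put $G(h)=\gamma\|h\|+p^{-1/2}(\|h_S\|_1-\|h_{S^c}\|_1)$. This function is 2-Lipschitz and vanishes at 0. If $G(h)\ge0$, Condition 1 gives $G(h)\le2\|h\|\le2\|\Omega^{1/2}h\|$. So $G(h)\le2\|\Omega^{1/2}h\|$ for all $h$.

Write $h=h_1+h_2$, where $h_1$ is the projection on the eigenspaces of $\Omega$ with eigenvalue above 1. Then
$$G(h)\le G(h_2)+2\|h_1\|\le2\|Ah_2\|+2\|Ah_1\|\le3\|Ah\| .$$
For $h=b-\beta$ we have $\|b\|_1-\|\beta\|_1\ge\|h_{S^c}\|_1-\|h_S\|_1$. Hence, for every $b$,
$$\gamma\|b-\beta\|\le p^{-1/2}(\|b\|_1-\|\beta\|_1)+3\|A(b-\beta)\|. \tag{6}$$
By (6) and the definition of $b_0$, $\gamma\|b_0-\beta\|\le6\|y^+-A\beta\|$. By Chebyshev's inequality this is at most $12\sqrt p$ with probability at least $1-2/p$. That is the case $J=0$.

Now suppose $\|b-\beta\|\le r\sqrt p$, and run $n$ steps of (3) from $b$ with $\theta=A\beta$ and $\lambda=r/(3\sqrt n)$. These are proximal gradient steps for $\mathcal L(x)=\frac12\|A(x-\beta)\|^2+\lambda\|x\|_1$. Since $\|A\|\le1$, a step $x\mapsto x^+$ satisfies
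$$\mathcal L(x^+)-\mathcal L(w)\le\tfrac12\big(\|x-w\|^2-\|x^+-w\|^2\big)\quad\text{for every }w$$
(Beck and Teboulle, 2009, Lemma 2.3). Taking $w=x$ shows that $\mathcal L$ does not increase. Taking $w=\beta$ and summing shows that the last iterate $\tilde b$ has $\mathcal L(\tilde b)-\mathcal L(\beta)\le r^2p/(2n)$. With $s=p^{-1/2}\|A(\tilde b-\beta)\|$, inequality (6) gives
$$\frac{\gamma\|\tilde b-\beta\|}{\sqrt p}\le\frac{r^2}{2n\lambda}-\frac{s^2}{2\lambda}+3s\le\frac{r^2}{2n\lambda}+\frac{9\lambda}2=\frac{3r}{\sqrt n}\le\frac{\gamma r}2 .$$
The lemma follows by induction on $J$.

### A.2 Proof of the Deconvolution Bound (Theorem 1)

Replacing $\Psi$ by $\Psi(\sqrt u\,\cdot)$, we may take $u=1$. We use two known facts, both valid in every dimension.

- An $L$-Lipschitz function $V$ of a standard normal vector satisfies $Ee^{s(V-EV)}\le e^{s^2L^2/2}$. Hence $\|V-EV\|_{L^d}\le C_1L\sqrt d$ for a universal $C_1\ge1$.
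- Let $\mathcal M_r$ multiply Hermite polynomials of total degree $k$ by $r^k$. If $d\ge4$ and $|r|^2+(d-2)(d-1)^{-1/2}|\operatorname{Im}r|\le1$, then $\mathcal M_r$ is a contraction on $L^d$ of the standard normal law (Weissler, 1979; Epperson, 1989). For real $r$, $\mathcal M_r\psi(x)=E\psi(rx+\sqrt{1-r^2}\,z)$.

**Smoothing.** Fix a probability density with finite first moment whose Fourier transform is supported in $[-1,1]$. Scale it by $1/\omega$ and convolve it with $\eta$ to get $\tilde\eta$. For $\omega=C/\epsilon\ge4/\epsilon$ we have $|\tilde\eta-\eta|\le\epsilon/4$. The derivative $\tilde\eta'$ is bounded by 1 and has exponential type at most $\omega$, so Bernstein's inequality gives $|\tilde\eta^{(k)}|\le\omega^{k-1}$ for $k\ge1$. Put
$$d=\lceil9C_1^2\omega^2L^2\rceil,\qquad G(x,x')=\sum_{k=1}^{d-1}\frac{\tilde\eta^{(k)}(x)}{k!}(x'-x)^k .$$

**An extrapolation formula.** Let $\mathcal D=\{r\in\mathbb C:|r|^2+\sqrt d\,|\operatorname{Im}r|<1\}$ and $\mathcal I=[3/4,4/5]$. We claim that there is a real signed measure $\nu$ on $\mathcal I$, of total variation $\|\nu\|\le\exp\exp(C\sqrt d)$, such that
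$$\Big|h(0)-\int h\,d\nu\Big|\le e^{-2d}\sup_{\mathcal D}|h| \tag{7}$$
for all bounded holomorphic $h$ on $\mathcal D$ that are real on the real axis.

The set $\mathcal D$ contains every disc of radius $\varrho=1/(10\sqrt d)$ centered on $[0,4/5]$. By comparison with a slit disc centered at $3/4$, the harmonic measure of $\mathcal I$ in $\mathcal D\setminus\mathcal I$ is at least $c$ at the point $3/4-\varrho/2$. Harnack's inequality along a chain of $O(\sqrt d)$ discs shows that its value $\varpi$ at 0 is at least $e^{-C\sqrt d}$. The two-constants theorem gives $|h(0)|\le(\sup_{\mathcal I}|h|)^\varpi(\sup_{\mathcal D}|h|)^{1-\varpi}$. Separating the cases where $\sup_{\mathcal I}|h|/\sup_{\mathcal D}|h|$ is below and above $e^{-2d/\varpi}$, we get
$$|h(0)|\le e^{-2d}\sup_{\mathcal D}|h|+e^{2d/\varpi}\sup_{\mathcal I}|h|$$
for all bounded holomorphic $h$. By the Hahn–Banach theorem, $h\mapsto h(0)$ is a sum of two linear functionals, each dominated by one of these terms. The second is represented by a complex measure on $\mathcal I$, and its real part is the required $\nu$.

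**An estimator with small bias.** Let $y\sim N(\theta,I/4)$, and let $z_1,z_2$ be further independent standard normal vectors. The vectors $y\pm z_1/2$ are independent $N(\theta,I/2)$. For $r\in\mathcal I$ define
$$U=P_{1/2}\Psi(y+z_1/2),\qquad W_r=P_{1-r^2}\Psi\Big(y-z_1/2+\sqrt{r^2-1/2}\;z_2\Big).$$
Fix $j$ and $\theta$, and put $\psi=\Psi_j(\theta+\cdot)$ and $\mu=P_1\Psi_j(\theta)$. Then $U_j$ and $W_{r,j}$ are independent with mean $\mu$, and $W_{r,j}$ has the law of $\mathcal M_r\psi(z)$. With $z$ independent of $U_j$, define
$$h(r)=E\,G\big(U_j,\mathcal M_r\psi(z)\big),\qquad r\in\mathcal D .$$
Approximating $\psi$ by polynomials in $L^d$ and using the contraction property shows that $h$ is holomorphic. The same property, applied to $\psi-\mu$, gives $\|\mathcal M_r\psi(z)-U_j\|_{L^d}\le2C_1L\sqrt d$. Hence $|h|\le\exp(2C_1\omega L\sqrt d)\le e^d$, and the right side of (7) is at most $e^{-d}\le\epsilon/4$.

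Since $\mathcal M_0\psi=\mu$, Taylor's theorem gives
$$|E\tilde\eta(U_j)+h(0)-\tilde\eta(\mu)|\le\frac{\omega^{d-1}(C_1L\sqrt d)^d}{d!}\le\frac1\omega\le\frac\epsilon4 .$$
Therefore $\tilde\eta(U_j)+\int G(U_j,W_{r,j})\,\nu(dr)$ has mean within $3\epsilon/4$ of $\eta(\mu)$.

**Truncation.** Define $\tau$ by $e^{\omega\tau}=4e^{2d}(1+\|\nu\|)$. Let $G_\tau$ be $G$ with $x'-x$ truncated to $[-\tau,\tau]$. Then
$$|G-G_\tau|(x,x')\le2e^{-\omega\tau}e^{2\omega|x'-x|},\qquad Ee^{2\omega|W_{r,j}-U_j|}\le2e^{4\omega^2L^2}\le2e^d .$$
So replacing $G$ by $G_\tau$ changes the mean by at most $e^{-d}\le\epsilon/4$. It follows that
$$\Psi_j^*(y)=E\Big[\tilde\eta(U_j)+\int G_\tau(U_j,W_{r,j})\,\nu(dr)\ \Big|\ y\Big],$$
whose definition does not involve $\theta$, has bias at most $\epsilon$.

The function $G_\tau$ is $2e^{\omega\tau}$-Lipschitz in its first argument and $e^{\omega\tau}$-Lipschitz in its second. For fixed $z_1,z_2$, the vectors $U$ and $W_r$ are $L$-Lipschitz functions of $y$. Thus $\Psi^*$ has Lipschitz constant at most $L(1+3e^{\omega\tau}\|\nu\|)\le\exp\exp(CL/\epsilon)$.

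### A.3 Proof of Uniform Consistency (Theorem 2)

By rescaling we take $\kappa=1$. By enlarging $C$ we may assume that $p$ is large in terms of $\gamma$. Condition on $y^+$ and suppose the event in Lemma 1 occurs.

The maps $I-A^2$, $\eta_\lambda$ and $f$ are 1-Lipschitz. Each application of Theorem 1 therefore adds at most $\epsilon\sqrt p$ to the distance between $P_{u_t}\Psi_t(\theta)$ and the corresponding exact iterate. Since $u_T=2$,
$$\|E[\hat f\mid y^+]-f(\beta)\|\le\big(T4^{-T}+12\gamma^{-1}2^{-J}\big)\sqrt p\le C\sqrt p\,e^{-c\ell_*}. \tag{8}$$

Let $L_t$ be the Lipschitz constant of $\Psi_t$. Then $L_0=0$ and $L_{t+1}\le\exp\exp\big(C8^T(L_t+1)\big)$. So $\bar L_t=\max(L_t+1,C8^T)$ satisfies $\bar L_{t+1}\le\exp\exp\exp\bar L_t$. It follows that
$$\log^*\bar L_T\le3T+\log^*(C8^T)\le4T\le\ell_*-2,$$
and hence $L_T\le\ln p$. By Gaussian concentration, $v'\hat f$ is within $p^{1/4}$ of its conditional mean with probability at least $1-1/p$. With (8), this proves (4).

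For $f(x)=\min(|x|,\delta)$ and $\beta\in\Theta(\bar\pi,\delta)$ we have $\sum_jf(\beta_j)=p\delta\pi_\beta$. Taking $v=p^{-1/2}(1,\dots,1)'$ in (4) gives (5).

### A.4 Proof of the Bound on the Distance (Theorem 3)

Put $a=T^{-3}$, $\rho=a^8$ and $\Delta_t=\rho^{t+1}$ for $0\le t\le T$. Then $1/\rho$ is an integer and $\Delta_T=\Delta$. Since $p$ is large, $a$ is as small as we need. We write $\hat\varphi(\xi)=\int\varphi(x)e^{-i\xi x}dx$ and $\operatorname{sinc}x=\sin x/x$.

**Random rounding.** Let $\varphi=(1-a)\varphi_1+a\varphi_2$, where the probability densities $\varphi_1$ and $\varphi_2$ are given by
$$\varphi_1(x)\propto\operatorname{sinc}^2((\pi-2a)x)\operatorname{sinc}^2(ax),\qquad\varphi_2(x)\propto\operatorname{sinc}^4(x+\tfrac\pi4)+\operatorname{sinc}^4(x-\tfrac\pi4).$$
Then $\varphi$ is even and $\hat\varphi$ is supported in $[-2\pi+2a,2\pi-2a]$. The normalizing factor of $\varphi_1$ lies between $1-2a/\pi$ and $C$. Using $\operatorname{sinc}^2x\ge1-x^2/3$ and $\sin^4x+\cos^4x\ge1/2$, we get
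$$1-\varphi(x)\le C(a+x^2),\qquad\frac{ca}{1+x^4}\le\varphi(x)\le\frac{Ca^{-2}}{1+x^4}. \tag{9}$$
For real $s$, Poisson summation gives
$$\sum_{k\in\mathbb Z}\varphi(k-s)e^{-i\xi(k-s)}=\sum_{l\in\mathbb Z}e^{-2\pi ils}\hat\varphi(\xi+2\pi l). \tag{10}$$
For $|\xi|\le a$ the right side equals $\hat\varphi(\xi)$. So $k\mapsto\varphi(k-s)$ is a probability distribution on $\mathbb Z$, with mean $s$ and variance at most $Ca^{-2}$. To *round* $s$ means to draw from this distribution.

**The prior.** Let $e_t,\bar e_t$, $0\le t\le T$, be independent $N_p(0,2I)$ vectors. Set $g_T=g$. For $t=T,\dots,0$, round the coordinates of $g_t$ independently to get $n_t\in\mathbb Z^p$, and put
$$x_t=n_t-g_t+e_t+\bar e_t,\qquad g_{t-1}=-\rho Bx_t\quad(t\ge1).$$
Define $N(g)=\sum_{t=0}^T\Delta_tn_t$, which lies in $\Delta\mathbb Z^p$. Since $\Delta_{t-1}g_{t-1}=-\Delta_tBx_t$,
$$N(g)-\Delta g=\Delta_0x_0+\sum_{t=1}^T\Delta_t(I-B)x_t-\sum_{t=0}^T\Delta_t(e_t+\bar e_t). \tag{11}$$

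Given $g_t$, the coordinates of $x_t$ are independent and centered. Hence $Ex_t=0$ and $\operatorname{cov}x_t\preceq Ca^{-2}I$. So (11) has mean zero, and its standard deviation in any direction is at most $CMa^7\le T^{-1}$. This proves part 1.

For $t<T$ we have $Eg_{t,j}^2\le CM^2a^{14}\le a$. By (9), $P(n_{t,j}\ne0)\le C(a+Eg_{t,j}^2)$ for every $t$. Summing over $t$ proves part 2.

**Reduction to a Markov chain.** Since $\|\Omega\|\le1$, we have $XX'\preceq\Sigma$. We may therefore write $Z=X(\beta+z)+\varepsilon$, where $z\sim N(0,I)$, $\varepsilon\sim N(0,\Sigma-XX')$ and $\beta$ are independent. We realize $z$ as
$$z=\sum_t\Delta_t(e_t-\bar e_t)+\sigma z_0,\qquad\sigma^2=1-4\sum_t\Delta_t^2\ge\tfrac12,$$
with a new standard normal vector $z_0$. This $z$ is independent of $N(g)$, because $N(g)$ involves $e_t$ and $\bar e_t$ only through their sums. For $\beta=N(g)-\Delta g$, equation (11) and $X(I-B)=0$ give
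$$Z=X\Big(\Delta_0x_0-2\sum_t\Delta_t\bar e_t+\sigma z_0\Big)+\varepsilon. \tag{12}$$

Condition on all the $\bar e_t$. Let $w(s,\cdot)$ be the density of $k-s+e$, where $k$ is a rounding of $s$ and $e\sim N(0,2)$ is independent of $k$. The vectors $\tilde x_t=x_t-\bar e_t$, for $t=T,\dots,0$, form a Markov chain. Given $g_t$, the vector $\tilde x_t$ has density $\prod_jw(g_{t,j},\cdot)$.

Fix a measurable $\chi$ with values in $[0,1]$. Let $H_0(x)=E[\chi(Z)\mid\tilde x_0=x]$, computed from (12), and define recursively
$$F_t(g)=\int H_t(x)\prod_jw(g_j,x_j)\,dx,\qquad H_{t+1}(x)=F_t\big(-\rho B(x+\bar e_{t+1})\big).$$
Then $F_T(g)$ is the conditional expectation of $\chi(Z)$. Part 3 will follow from
$$\sup_g\|\nabla F_T(g)\|\le1/p. \tag{13}$$

For a multi-index $\alpha$, let $\|\alpha\|_0$ be the size of its support. Write $\partial_J^q=\prod_{j\in J}\partial_j^q$. For integers $b,q\ge1$ put
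$$D_b(F)=\sup_x\sum_{\|\alpha\|_0=b}\frac{|\partial^\alpha F(x)|^2}{\alpha!},\qquad D_{b,q}(H)=\sup_x\sum_{|J|=b}\frac{|\partial_J^qH(x)|^2}{(q!)^b}.$$
The next two lemmas follow these quantities through the two operations above.

**Lemma 2** *Let $H$ and all its derivatives be bounded, and let $F(g)=\int H(x)\prod_jw(g_j,x_j)\,dx$. Then $F$ has the same property, and for all $b,q\ge1$,*
$$D_b(F)\le(qa^{-14})^{qb}D_{b,q}(H).$$

*Proof.* By (10), $w(s,x)=\sum_le^{-2\pi ils}w_l(x)$, where $\hat w_l(\xi)=\hat\varphi(\xi+2\pi l)e^{-\xi^2}$. Keeping only the point of $\mathbb Z-s$ nearest to $x$ in the definition of $w$, we see from (9) that $w(s,x)\ge ca/(1+x^4)$.

For $l\ne0$, the function $\hat w_l$ is supported on an interval of length at most $4\pi$ on which $|\xi|\ge2\pi(|l|-1)+a$. Define $v_l$ by $\hat v_l(\xi)=(-i\xi)^{-q}\hat w_l(\xi)$, so that $w_l=(-1)^qv_l^{(q)}$. By (9), $\hat\varphi$ and its first two derivatives are continuous and bounded by $Ca^{-2}$. So $\hat v_l$ is twice continuously differentiable with compact support, every derivative of $v_l$ is $O(x^{-2})$, and
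$$|\hat v_l|+|\hat v_l''|\le Cq^2a^{-q-4}e^{-3\pi^2(|l|-1)^2}.$$
Plancherel's identity and the lower bound on $w$ give
$$\Big(\int\frac{|v_l(x)|^2}{w(s,x)}\,dx\Big)^{1/2}\le Cq^2a^{-q-5}e^{-3\pi^2(|l|-1)^2}. \tag{14}$$
The same calculation without the factor $(-i\xi)^{-q}$ shows that $\|w_l\|_{L^1}$ has Gaussian decay in $l$. This justifies differentiation under the integral and shows that all derivatives of $F$ are bounded.

For $k\ge1$ put $V_k(s,x)=\sum_{l\ne0}(-2\pi il)^ke^{-2\pi ils}v_l(x)$. The term $l=0$ of $w$ does not depend on $s$, so $\partial_s^kw=(-\partial_x)^qV_k$. By Minkowski's inequality and (14),
$$\sum_{k\ge1}\frac1{k!}\int\frac{|V_k|^2}{w}\,dx\le\Big(Cq^2a^{-q-5}\sum_{l\ne0}e^{2\pi^2l^2-3\pi^2(|l|-1)^2}\Big)^2\le a^{-14q}. \tag{15}$$
The last inequality holds for all $q\ge1$ once $a$ is below a universal constant.

Let $\alpha$ have support $J$. Integrate by parts $q$ times in each $x_j$, $j\in J$, and apply the Cauchy–Schwarz inequality:
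$$|\partial^\alpha F(g)|^2\le\int|\partial_J^qH(x)|^2\prod_jw(g_j,x_j)\,dx\ \cdot\ \prod_{j\in J}\int\frac{|V_{\alpha_j}(g_j,x)|^2}{w(g_j,x)}\,dx .$$
Divide by $\alpha!$ and use (15) to sum over all $\alpha$ with support $J$. Then sum over $|J|=b$ inside the first integral. The result is at most $(q!\,a^{-14q})^bD_{b,q}(H)$. ∎

**Lemma 3** *Let $H(x)=F(Qx+x^0)$, where $F$ is smooth, $\|Q\|\le1$ and $\max_{i,j}|Q_{ij}|\le p^{-\zeta}$. Let $q\ge2/\zeta$, $K=qb\le p^{\zeta/4}$ and $2\le V\le p$. If $D_k(F)\le V^{-k}$ for $1\le k\le K$, then $D_{b,q}(H)\le6V^{-\zeta K/2}$.*

*Proof.* Regard the derivatives of order $K$ as a vector $\nabla^KF$ indexed by $\{1,\dots,p\}^K$. The derivative $\partial^\alpha F$ appears in it $K!/\alpha!$ times. The chain rule reads $\nabla^KH=(Q')^{\otimes K}\nabla^KF$.

Let $\mathcal J$ be the set of $K$-tuples with at most $\zeta K/2$ distinct entries. Then $|\mathcal J|\le p^{\zeta K/2}K^K$. The hypothesis on $F$ gives
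$$\|(\nabla^KF)_{\mathcal J}\|^2\le K!,\qquad\|(\nabla^KF)_{\mathcal J^c}\|^2\le2K!\,V^{-\zeta K/2}.$$
The matrix $(Q')^{\otimes K}$ has norm at most 1. Its $\mathcal J\times\mathcal J$ block has norm at most
$$|\mathcal J|\,p^{-\zeta K}\le(Kp^{-\zeta/2})^K\le V^{-\zeta K/4}.$$
Therefore $\|(\nabla^KH)_{\mathcal J}\|^2\le(1+\sqrt2)^2K!\,V^{-\zeta K/2}$. Since $b\le\zeta K/2$, each $\partial_J^qH$ with $|J|=b$ appears $K!/(q!)^b$ times in $(\nabla^KH)_{\mathcal J}$. ∎

**Induction over the layers.** Define, going downward from $T$,
$$q_T=\lceil2\ln p\rceil,\qquad q_{t-1}=\Big\lceil\frac2\zeta\ln\big(6e\,q_ta^{-14}\big)\Big\rceil,\qquad b_T=1,\qquad b_{t-1}=q_tb_t .$$
All $q_t$ are at least $2/\zeta$. With $\bar q_t=\max(q_t,1/a)$ we have $q_{t-1}\le(33/\zeta)\ln\bar q_t$. For small $a$ this implies $\bar q_{t-1}\le\bar q_t$ and $\bar q_{t-2}\le\max(\ln\bar q_t,1/a)$. Since $\bar q_T\le p$ and $T=2\ell_*$, we conclude that $q_0\le1/a$. Also $q_t\le\ln p$ for $t<T$, and $b_0\le(3\ln p)^T\le p^{\zeta/4}$.

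We claim that
$$D_b(F_t)\le e^{-q_tb}\qquad\text{for }0\le t\le T,\quad1\le b\le b_t. \tag{16}$$
By (12), $\partial^\alpha H_0$ equals $(\Delta_0/\sigma)^{|\alpha|}$ times the expectation of $\chi(Z)\,\mathrm{He}_\alpha(z_0)$, where $\mathrm{He}_\alpha$ is the Hermite polynomial of squared norm $\alpha!$. So all derivatives of $H_0$ are bounded, and Bessel's inequality gives $D_{b,q}(H_0)\le(2\Delta_0^2)^{qb}=(2a^{16})^{qb}$. By Lemma 2,
$$D_b(F_0)\le(2q_0a^2)^{q_0b}\le e^{-q_0b}.$$
Suppose (16) holds for $t-1$, and let $b\le b_t$. Apply Lemma 3 with $Q=-\rho B$, $q=q_t$ and $V=e^{q_{t-1}}$, and then Lemma 2. This gives
$$D_b(F_t)\le\big(6q_ta^{-14}e^{-\zeta q_{t-1}/2}\big)^{q_tb}\le e^{-q_tb},$$
which proves (16). In particular $\|\nabla F_T\|^2\le D_1(F_T)\le p^{-2}$. This is (13), and Theorem 3 follows.

### A.5 Proof of the Lower Bounds (Theorem 4)

Replace $(X,\beta)$ by $(X/\Lambda,\Lambda\beta)$, so that Theorem 3 applies. We have $\Delta/T=(2\ell_*)^{-48\ell_*-25}$, and the ratio of this number to $\ell_*^{-50\ell_*}$ tends to infinity. This absorbs all factors depending on $\Lambda$ and $M$.

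For part 1, take a set $S$ of size $\lfloor(\bar\pi-1/T)p\rfloor$ and let $g=\frac121_S$. Consider the priors $\beta^0=N(0)$ and $\beta^1=N(g)-\Delta g$. Both take values in $(\Delta/2)\mathbb Z^p$, so their nonzero entries are large enough. Every coordinate of $\beta^1$ in $S$ is an odd multiple of $\Delta/2$, and is therefore nonzero. By parts 1 and 2 of Theorem 3 and Markov's inequality, with probability at least $1-C/T$,
$$\pi_{\beta^0}\le1/T,\qquad\bar\pi-2/T\le\pi_{\beta^1}\le\bar\pi,\qquad\|\beta^0\|^2\le p,\qquad\|\beta^1\|^2\le p .$$
Let $\hat\pi$ take values in $[0,1]$ and have maximal risk $r$. Its mean is at most $r+C/T$ under the first prior and at least $\bar\pi-r-C/T$ under the second. By part 3 of Theorem 3, the two means differ by at most $p^{-1/2}$. Hence $r\ge\bar\pi/2-C/T$.

For part 2, let $h$ be the $j$th column of $I-B$. Then $Xh=0$, $h_j\ge1/2$ and $\|h\|\le2M$. Take $g=\sqrt p\,h/(2MT)$. Since $Xg=0$, the priors $N(g)$ and $N(0)$ give laws of $Z$ at distance at most $p^{-1/2}$. With probability at least $1-C/T$, both vectors have at most $p/T$ nonzero entries, and their $j$th coordinates are within 1 of $\Delta g_j\ge\Delta\sqrt p/(4MT)$ and of 0 respectively. An estimator violating part 2 would force the distance between the two laws to be at least $1/3-C/T$, a contradiction.

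### A.6 Proof for Gaussian Designs (Corollary 1)

**Condition 1.** Since $\operatorname{tr}\Sigma=m$, at least $k=\lceil m/2\rceil$ eigenvalues of $\Sigma$ are at most 2. Hence $h'\Omega h\ge\|Gh\|^2/(2m)$, where $G$ is a $k\times p$ standard normal matrix.

Take $\pi_*=\gamma^2$. Unit vectors in the cone of Condition 1 then satisfy $\|h\|_1\le3\gamma\sqrt p$. For $s>0$ we have $z'h\le s\|h\|_1+\|(|z|-s)_+\|$, so
$$W:=E\sup_hz'h\le\sqrt p\,\Big(3\gamma s+\big(E(|z_1|-s)_+^2\big)^{1/2}\Big).$$
Choosing $s$ large and then $\gamma$ small, in terms of $\alpha$, makes $W\le\sqrt m/10$. By the theorem of Gordon (1988), $\inf_h\|Gh\|\ge\sqrt{k-1}-W-x$ with probability at least $1-e^{-x^2/2}$. Taking $x=\sqrt m/10$ gives Condition 1 with $\kappa=1/3$.

**Condition 2.** With probability tending to one, $\|X\|\le2+\alpha^{-1/2}$, so $\|\Omega\|$ is bounded. Let $\Pi$ be the orthogonal projection on the kernel of $X$, and put $B=I-\Pi/(1-m/p)$. Then $XB=X$ and $\|B\|\le1/(1-m/p)$.

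The kernel is a uniformly distributed subspace of dimension $p-m$. For a fixed unit vector $v$, concentration on the sphere gives
$$P\big(|v'\Pi v-(1-m/p)|>x\big)\le2e^{-cpx^2}.$$
Polarization and a union bound give $\max_{i,j}|B_{ij}|\le p^{-1/3}$ with probability tending to one.

**The averaged risk.** Let $v=\beta/\|\beta\|$, or any unit vector if $\beta=0$, and let $\tau=\|Z\|/\sqrt m$. The matrix $X(I-vv')$ is independent of $(Xv,Z)$. So we may write
$$X'Z=v\,(Xv)'Z+\tau(I-vv')z,$$
with $z$ standard normal and independent of $Z$. We have $E\tau^2=1+\|\beta\|^2/m$ and $E((Xv)'Z-\|\beta\|)^2=1+2\|\beta\|^2/m$. Hence $X'Z=\beta+\tau z+r$ with $E\|r\|^2=O(1)$.

Put $t=\sqrt{(\ln p)/2}\,/\max(\tau,1)$ and use Jin's kernel
$$K(x)=\int_{-1}^1(1-|s|)\,e^{(ts\tau)^2/2}\cos(tsx)\,ds,$$
which is $tp^{1/4}$-Lipschitz. Given $\tau$, the mean of $K(\beta_j+\tau z_j)$ is 1 if $\beta_j=0$ and lies in $[0,4/(t\delta)^2]$ otherwise. Therefore $1-p^{-1}\sum_jK((X'Z)_j)$ estimates $\pi_\beta$ with risk
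$$O\big((\delta^2\ln p)^{-1}+p^{-1/4}\sqrt{\ln p}\big),$$
which proves part 2.

## References

Bai, J. and X. J. Jeng (2025). Enhancing signal proportion estimation through leveraging arbitrary covariance structures. arXiv:2507.11922.

Beck, A. and M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci. 2*, 183–202.

Benjamini, Y., A. M. Krieger, and D. Yekutieli (2006). Adaptive linear step-up procedures that control the false discovery rate. *Biometrika 93*, 491–507.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist. 37*, 1705–1732.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist. 18*, 471–493.

Carpentier, A. and N. Verzelen (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist. 47*, 93–126.

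Carpentier, A. and N. Verzelen (2021). Optimal sparsity testing in linear regression model. *Bernoulli 27*, 727–750.

Chen, X. (2014). Consistent FDR estimation for adaptive multiple testing Normal means under principal correlation structure. arXiv:1410.4275.

Chen, X. and R. W. Doerge (2012). Estimating the proportion of nonzero normal means under certain strong covariance dependence. Technical Report 12-03, Department of Statistics, Purdue University.

Cook, J. R. and L. A. Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc. 89*, 1314–1328.

Epperson, J. B. (1989). The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal. 87*, 1–30.

Fan, Z., Y. Shen, H. Wang, and Y. Wu (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

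Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math. 1317*, 84–106.

Jeng, X. J. (2021). Estimating the proportion of signal variables under arbitrary covariance dependence. arXiv:2102.09053.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Statist. Soc. B 70*, 461–493.

Koltchinskii, V. and M. Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist. 57*, 351–386.

Kotekal, S. and C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields 113*, 221–253.

Lv, J. and Y. Fan (2009). A unified approach to model selection and sparse recovery using regularized least squares. *Ann. Statist. 37*, 3498–3528.

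Ma, J. and L. Ping (2017). Orthogonal AMP. *IEEE Access 5*, 2020–2033.

Miolane, L. and A. Montanari (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist. 49*, 2313–2335.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math. 1738*, 85–277.

Roulet, V., N. Boumal, and A. d'Aspremont (2020). Computational complexity versus statistical performance on sparse recovery problems. *Inf. Inference 9*, 1–32.

Weissler, F. B. (1979). Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal. 32*, 102–121.

Widrow, B. and I. Kollár (2008). *Quantization Noise*. Cambridge University Press.

Zhao, P. and B. Yu (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res. 7*, 2541–2563.
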